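# A 20-approximation algorithm for connected facility location with buy-at-bulk edge costs

Claude

*Autonomous unpublished manuscript*

**Abstract** In connected facility location with buy-at-bulk edge costs, one opens facilities, joins them by a core Steiner tree, and routes all client demands to them through an access forest whose capacity is bought in cables of several types. Bley, Hashemi, and Rezapour gave the first constant-factor approximation, assuming that a core link costs more than twice as much as any access cable. The ratio was later reduced to 192.

We give a randomized algorithm with expected ratio 20, for any number of cable types and any nonnegative core cost. When the core is free, the ratio is 16.71. This improves the ratio 174 for facility location with multiple cable types, and the ratios 40.82 and 20.41 for unsplittable and splittable single-sink buy-at-bulk. For the version of the connected problem with fixed and incremental cable costs, we obtain the ratio 14.3.

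## 1 Introduction

We consider *Connected Facility Location with buy-at-bulk edge costs* (buy-at-bulk ConFL), introduced by Bley, Hashemi, and Rezapour [1]. It models networks with two layers: clients share access trees leading to open facilities, and a core network joins these facilities.

An instance consists of a connected undirected graph $G=(V,E)$ with lengths $c_e\in\mathbb Z_{\ge0}$, facilities $F\subseteq V$ with opening costs $f_o\in\mathbb Z_{\ge0}$, and clients $D\subseteq V$ with demands $d_j\in\mathbb Z_{>0}$. There are $K$ cable types. Type $k$ has capacity $u_k\in\mathbb Z_{>0}$ and costs $\sigma_k\in\mathbb Z_{\ge0}$ per unit length. A core link costs $M\in\mathbb Z_{\ge 0}$ per unit length.

A solution consists of a set $I\subseteq F$, a core tree connecting $I$, and an access forest in which every client is connected to exactly one member of $I$. Every access edge must receive cables, in any number and of any types, whose total capacity covers the demand crossing it. We minimize the sum of the opening, core, and cable costs.

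In the *modified-buy-at-bulk ConFL* of [1], also called the deep-discount version, cables have no capacities. Instead, type $k$ carries a load $x>0$ at cost $\sigma_k+\delta_kx$ per unit length. Both problems contain the Steiner tree problem and are NP-hard.

The main theorem of [1] gives an unspecified constant ratio for buy-at-bulk ConFL. Its proof assumes economies of scale and $M>2\max_k\sigma_k$. Bley and Rezapour [2] reached the ratio 192 by random sampling. Friggstad et al. [3] gave an LP-based algorithm with ratio 234 for the modified problem. These are the best published ratios we know of. In this paper we prove the ratios **20** and **14.3** for the two problems (Theorems 12 and 13), with no assumption relating $M$ and the cable parameters. Our algorithms are randomized, and all ratios refer to expected cost.

For classical ConFL, where clients connect to facilities individually, constant ratios were obtained by LP rounding [4] and by the primal-dual method [5]. Eisenbrand et al. [6] reached the ratio 4 using sampling and *core detouring*. Grandoni and Rothvoß [7] obtained 3.19 by adding to each opening cost the cost of reaching a sampled core. We use this device as well.

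With a single facility, the problem becomes *Single-Sink Buy-at-Bulk* (SSBB). Guha et al. [8] gave the first constant ratio by alternating Steiner trees and shortest paths. Improvements followed by LP rounding [9] and by combining sampling with an unbiased redistribution of demand on trees [10]. The best published ratios are 40.82 for unsplittable and 20.41 for splittable demands [11]. Goel and Post [12] used nested trees to approximate all concave cost functions at once.

The case $M=0$ is the *$k$-cable facility location problem*. Ravi and Sinha [13] gave an $O(K)$-approximation, and they handled a single cable type by merging a Steiner tree with a facility location solution. The splittable problem has an approximation scheme on trees [14]. Recently, Zhao and Xiao [15] combined [10] and [12] with facility location with penalties and obtained the first constant ratio, 174. For $M=0$ our ratio is **16.71**, even against the splittable optimum. It therefore improves on [15] and on both SSBB ratios.

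Our algorithm keeps the alternation of [8], the sampling and redistribution of [10], and the nested trees of [12]. The improvement has three sources. First, we do not prune the cable types to a geometric sequence. We construct a good sequence for any given profile of edge loads, and then solve a zero-sum game to remove the dependence on the profile. Second, we extend core detouring to movements between nested samples, so demand never has to return to its origin. Third, facilities are selected for all stages together, and the sampling rate of the core is itself random.

The paper is organized as follows. Section 2 analyzes an algorithm that is given a sequence of cables and parameters, called a schedule. Section 3 shows how to choose the schedule and proves the main theorem. Section 4 treats the modified problem.

## 2 Approximating buy-at-bulk ConFL with a given schedule

Let $c(v,v')$ be the shortest path distance, let $c(v,U)=\min_{v'\in U}c(v,v')$, and let $c(E')=\sum_{e\in E'}c_e$. We assume $D\neq\emptyset$. We also assume that no cable is free, since otherwise opening one cheapest facility is optimal. Put $\delta_k=\sigma_k/u_k$ and
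$$g(0)=0,\qquad g(x)=\min_k(\sigma_k+\delta_kx)\quad\text{for }x>0 .$$
Buying $\lceil x/u_k\rceil$ cables of a minimizing type covers a load $x$ at cost at most $g(x)$ per unit length.

Call a function on $[0,\infty)$ *admissible* if it is concave, nondecreasing, and zero at $0$. Admissible functions are subadditive, and $g$ is admissible. A *routing to $I$* is a flow in which every node outside $I$ has net outflow equal to its demand, which is zero for non-clients. Nothing is required at the nodes of $I$. For an admissible $\gamma$, the *$\gamma$-cost* of a routing is $\sum_ec_e\gamma(x_e)$, where the load $x_e$ is the absolute value of the flow on $e$. The following fact is standard; see [16].

**Lemma 1.** *Let $\gamma$ be admissible. For every routing to $I$ there is an access forest for $I$ of no larger $\gamma$-cost. For $\gamma=g$ it can be found in polynomial time.*

*Proof.* Contract $I$. If the support of the flow contains a cycle, push an amount $t$ around it. On the maximal interval of values $t$ for which no edge flow reverses, the cost is concave and nonnegative. This interval has a finite endpoint, and the minimum is attained at such an endpoint. There, an edge leaves the support. Repeat until the support is a forest. By flow conservation, every client is then connected to the contracted node. □

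We fix the constants
$$\rho=1.387,\qquad\lambda=4.5,\qquad\kappa=1.045 .$$
The Steiner tree problem has a polynomial-time $(\ln4+\varepsilon)$-approximation for every $\varepsilon>0$ [17], and hence a $\rho$-approximation. Note also that $\kappa\ge1+4e^{-\lambda}$.

A *schedule* with $m\geq 1$ stages consists of cable types $k_1,\dots,k_m$, *packet sizes* $q_1,\dots,q_m>0$ with $q_{i+1}\ge3q_i$, and *scales* $0=s_1<\dots<s_m<s_{m+1}=\infty$. Set
$$a_i=\sigma_{k_i}+\tfrac{33}{64}\delta_{k_i}q_i,\qquad b_i=\delta_{k_i}+\sigma_{k_i}/q_i .$$
In stage $i$, demand is gathered into packets on a tree, at cost $a_i$ per unit length. The packets then follow shortest paths, at cost $b_i$ per unit of length and demand.

The stages use nested samples $D=D_1\supseteq\dots\supseteq D_{m+1}=\emptyset$. For nonempty $I\subseteq F$ and $i=m,\dots,1$, define
$$\varphi^I_i(v)=\min\Big\{b_i\,c(v,I),\ \min_{v'\in D_{i+1}}\big(b_i\,c(v,v')+\varphi^I_{i+1}(v')\big)\Big\},\tag{1}$$
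where an empty minimum is $\infty$. This is the least path cost of one unit of demand that starts at $v$ in stage $i$. The function $\varphi_i^I$ is $b_i$-Lipschitz, vanishes on $I$, and is at most $\varphi^I_{i+1}$ on $D_{i+1}$.

Given a schedule and a *core scale* $\tau\in[0,\infty)$, we proceed as follows.

**Algorithm 1**

---

1. *Sampling.* Guess a facility $r$ of the optimal solution. For each client $j$, independently draw an exponential variable $X_j$ of rate $d_j$. Let $D(s)=\{j\in D:sX_j\le1\}$ and $D_i=D(s_i)$.
2. *Core.* Compute a $\rho$-approximate Steiner tree $T_0$ on $D(\tau)\cup\{r\}$. Put $f'_r=0$ and $f'_o=f_o+M\,c(o,D(\tau)\cup\{r\})$ for $o\ne r$.
3. *Trees.* Add a node $z$, with an edge $zo$ of cost $f'_o$ for each $o\in F$. Let $T_{m+1}$ be the edge $zr$. For $i=m,\dots,1$:
   - Give each $e\in E$ the cost $a_ic_e$ and contract $T_{i+1}$.
   - Compute a $\rho$-approximate Steiner tree on $D_i$ and the contracted node. Add its edges to $T_{i+1}$ to obtain the tree $T_i$. Let $E_i$ be the set of added edges that belong to $E$.

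   Let $I_1$ be the set of neighbors of $z$ in $T_1$.
4. *Facilities.* Compute the set $I_2$ of Lemma 3 and open $I=I_1\cup I_2$. Join each member of $I$ to $T_0$ by a shortest path. Take a spanning tree of the result as the core.
5. *Routing.* Let $w_1=d$. For $i=1,\dots,m$, with the current demand $w_i$ located on $D_i$:
   - Root $T_i$ at $z$. In depth-first order, give the nodes $v\in D_i$ consecutive half-open intervals of lengths $w_i(v)$. Draw $\xi_i$ uniformly from $[0,q_i)$. Let $\hat w_i(v)$ be $q_i$ times the number of points of $\xi_i+q_i\mathbb Z$ in the interval of $v$.
   - On each edge $e\in T_i\cap E$, send upwards the signed amount $\sum_{v\text{ below }e}(w_i(v)-\hat w_i(v))$.
   - From each $v\in D_i$, send $\hat w_i(v)$ along a shortest path to a destination attaining the minimum in (1). Let $w_{i+1}(v')$ be the amount sent to $v'\in D_{i+1}$ under the second option of (1).
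6. *Cables.* Apply Lemma 1 to the sum of all flows, and buy cables for the resulting forest.

---

The guess is implemented by trying every $r\in F$ and keeping the cheapest result. Random reals are used only in comparisons, so their bits can be generated on demand in expected polynomial time.

In stage $i$, a node $v\notin I$ has net outflow $w_i(v)-w_{i+1}(v)$. Since $w_{m+1}=0$, Step 5 produces a routing to $I$, and the output is feasible. Its opening and core costs together are at most
$$f_r+M\,c(T_0)+f'(I_1)+f'(I_2).\tag{2}$$

**Lemma 2.** *Given the outcome of Steps 1–4, the expected $g$-cost of the routing in Step 5 is at most $\sum_ia_i\,c(E_i)+\sum_jd_j\varphi^I_1(j)$.*

*Proof.* By subadditivity, we may bound the path flows and the tree flows separately.

Each $\hat w_i(v)$ is zero or at least $q_i$, so $g(\hat w_i(v))\le b_i\hat w_i(v)$. By (1), the paths of stage $i$ cost at most
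$$\sum_{v\in D_i}\hat w_i(v)\varphi_i^I(v)-\sum_{v\in D_{i+1}}w_{i+1}(v)\varphi^I_{i+1}(v).$$
Given the earlier stages, $\hat w_i(v)$ has mean $w_i(v)$. The expectations therefore telescope to $\sum_jd_j\varphi^I_1(j)$.

An edge $e\in E_l$ belongs to $T_1,\dots,T_l$. Let $Q_i$ be the signed tree flow on $e$ in stage $i$. The intervals of the nodes below $e$ form one interval. Hence, given the earlier stages, there is an $\alpha\in[0,1)$ such that $Q_i/q_i$ equals $\alpha$ with probability $1-\alpha$ and $\alpha-1$ with probability $\alpha$.

The $Q_i$ are thus martingale differences with $\mathbb E[Q_i^2]\le q_i^2/4$. Consequently $Z=(Q_1+\dots+Q_{l-1})/q_l$ satisfies $\mathbb E[Z^2]\le\frac14\sum_{t\ge1}9^{-t}=\frac1{32}$. For every real $Z$ and every $\alpha\in[0,1]$,
$$(1-\alpha)|\alpha+Z|+\alpha|\alpha-1+Z|\le(1+Z^2)/2 .$$
Indeed, the left side is $|Z|$ if both arguments have the same sign. Otherwise it equals $\frac12\big(1+Z^2-(1-2\alpha-Z)^2\big)$.

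It follows that $\mathbb E|Q_1+\dots+Q_l|\le\frac{33}{64}q_l$. Using cable type $k_l$, the total tree flow on $e$ has expected $g$-cost at most $a_lc_e$. □

Choosing $I_2$ is a facility location problem whose connection costs need not be metric. They satisfy a weaker property, which suffices for the clustered rounding of Chudak and Shmoys [18].

**Lemma 3.** *Given the samples, one can compute in polynomial time a random nonempty set $I_2\subseteq F$ such that, for every nonempty $I'\subseteq F$,*
$$\mathbb E\Big[f'(I_2)+\sum_jd_j\varphi_1^{I_2}(j)\Big]\le\lambda f'(I')+\kappa\sum_jd_j\varphi_1^{I'}(j).$$

*Proof.* Let $c'(j,o)=\varphi_1^{\{o\}}(j)$. This is the minimum of $\sum_{i\le l}b_ic(v_i,v_{i+1})$ over all $l\le m$ and all sequences $j=v_1,\dots,v_{l+1}=o$ with $v_i\in D_i$ for $i\le l$. In particular, $\varphi_1^{I'}(j)=\min_{o\in I'}c'(j,o)$. We claim that
$$c(j,o')\le3c(j,o)\quad\text{implies}\quad c'(j,o')\le5c'(j,o).\tag{3}$$
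Take an optimal sequence for $(j,o)$ and an index $i\le l$ with smallest $b_i$. The cost of the sequence up to $v_i$ is at most $c'(j,o)$, and so are $b_ic(j,v_i)$ and $b_ic(j,o)$. Following the sequence to $v_i$ and then going directly to $o'$ proves (3).

Now solve the linear program
$$\min\Big\{\lambda\sum_of'_oy_o+\kappa\sum_{j,o}d_jc'(j,o)x_{jo}\ :\ \sum_ox_{jo}=1\ \ \forall j,\quad 0\le x_{jo}\le y_o\ \ \forall j,o\Big\}.$$
Its value is at most the right side of the lemma. Give facility $o$ the mass $\lambda y_o$. Let the *ball* of $j$ consist of the facilities within $c$-distance $r_j$ of $j$, where $r_j$ is the least radius that encloses mass at least 1.

Scan the clients by nondecreasing $r_j$, and select a ball if it is disjoint from all balls selected before. From each selected ball, remove mass exactly 1 and open one facility according to the removed mass. Then open every facility with probability equal to its remaining mass, capped at 1. All these choices are independent.

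The expected opening cost is at most $\lambda\sum_of'_oy_o$. Every client $j$ has an open facility within distance $3r_j$. By $1-t\le e^{-t}$, a set $U\subseteq F$ contains no open facility with probability at most $e^{-\lambda y(U)}$.

Fix $j$. Let $\Gamma(t)=\sum_{o:c'(j,o)\le t}x_{jo}$, and let $t_0$ be least with $\Gamma(t_0)\ge1/\lambda$. The facilities with $c'(j,o)\le t_0$ have mass at least 1, so one of them satisfies $c(j,o)\ge r_j$. By (3), we always have $\varphi_1^{I_2}(j)\le5t_0$. Convexity gives $e^{-\lambda\Gamma}\le1-\Gamma+e^{-\lambda}$, so
$$\mathbb E[\varphi_1^{I_2}(j)]\le\int_0^{5t_0}e^{-\lambda\Gamma(t)}dt\le\int_0^{t_0}\big(e^{-\lambda\Gamma(t)}+4e^{-\lambda}\big)dt+\int_{t_0}^\infty(1-\Gamma(t))\,dt .$$
The inequality $e^{-\lambda\Gamma}+4e^{-\lambda}\le\kappa(1-\Gamma)$ holds at $\Gamma=0$ and at $\Gamma=1/\lambda$, and by convexity in between. The right side above is therefore at most $\kappa\int_0^\infty(1-\Gamma(t))\,dt=\kappa\sum_oc'(j,o)x_{jo}$. □

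For the rest of this section, fix a set $I^*\subseteq F$ containing $r$, a tree $S^*$ connecting $I^*$, and an access forest $F^*$ for $I^*$ with loads $x_e$. Let $O^*=f(I^*)$, and let $D^o$ be the set of clients that $F^*$ connects to $o\in I^*$. Put
$$I'=\{r\}\cup\{o\in I^*:D^o\cap D(\tau)\ne\emptyset\}.$$
For $x\geq 0$ and $0<s<\infty$, define
$$p_s(x)=1-e^{-x/s},\qquad\psi_s(x)=s\,(1-e^{-2x/s}).$$
Let $p_0$ be the indicator of $x>0$, and let $\psi_\infty(x)=2x$. All these functions are admissible. Moreover, $\psi_s(x)$ is nondecreasing in $s$ and at most $s$.

Let $\ell(s)$ be the length of the union of the paths in $F^*$ from the clients of $D(s)$ to their facilities. An edge $e$ lies in this union with probability $p_s(x_e)$. Thus
$$\mathbb E[\ell(s)]=\sum_{e\in F^*}c_e\,p_s(x_e).\tag{4}$$

**Lemma 4.** *For every outcome of the sampling,*

*(i) $c(T_0)\le\rho\,(c(S^*)+\ell(\tau))$,*

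*(ii) $f'(I')\le O^*-f_r+M\ell(\tau)$,*

*(iii) $f'(I_1)+\sum_ia_ic(E_i)\le\rho\Big(f'(I')+\sum_ia_i\ell(s_i)+c(S^*)\sum_{i:s_i<\tau}a_i\Big)$.*

*Proof.* The tree $S^*$ and the paths of the clients in $D(\tau)$ connect $D(\tau)$ to $r$. This gives (i). Each $o\in I'\setminus\{r\}$ is joined to $D(\tau)$ by one of these paths, and the paths of different facilities are disjoint. This gives (ii).

For (iii), we exhibit a solution to each Steiner problem in Step 3. Take the paths in $F^*$ of the clients in $D_i$. If $s_i<\tau$, add $S^*$, which connects them to $r\in T_{i+1}$.

If $s_i\ge\tau$, add instead the edge $zo$ for each $o$ such that $D^o$ meets $D_i$ but not $D_{i+1}$. Every such $o$ lies in $I'$. If $D^o$ meets $D_{i+1}$, the paths leading to $o$ are already connected to $T_{i+1}$, so the solution is feasible. Because the samples are nested, each edge $zo$ is used for at most one $i$. Summing over $i$ gives (iii). □

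To bound the path costs, we adapt the core detouring argument of [6, 11] to a pair of nested samples. A related bound for one sample is [15, Lemma 5].

Order $I^*$ by a depth-first search of $S^*$ from $r$. Order each $D^o$ by a depth-first search of its access tree from $o$. In the resulting order of $D$, give the clients consecutive intervals of lengths $d_j$ on the real line, and identify each client with its interval. The clients below an edge of $F^*$ then form an interval. So do the clients whose facilities lie below an edge of $S^*$.

Take a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$. We may realize $X_j$ as the least height of a point above the interval of $j$. For $0<s<\infty$, let $P_s$ be the set of first coordinates of the points of height at most $1/s$. Let $N_s(y)$ be the distance from $y$ to the last point of $P_s$ in $(-\infty,y]$, and put $N_0=0$. For an interval $J=(y,y']$, define
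$$W_s(J)=\big(y'-N_s(y')\big)-\big(y-N_s(y)\big)\quad(0\le s<\infty),\qquad W_\infty(J)=0 .$$
Then $W_s$ is nonnegative and additive over adjacent intervals. Furthermore, $W_0(j)=d_j$, and $W_s(j)=0$ for $j\notin D(s)$.

**Lemma 5.** *For $0\le s<s'\le\infty$ and an interval $J$ of length $x$, we have $\mathbb E|W_s(J)-W_{s'}(J)|\le\psi_{s'}(x)$.*

*Proof.* By stationarity, $\mathbb E[W_s(J)]=x$ for finite $s$. This settles the case $s'=\infty$.

Let $s'$ be finite, $\eta=s/s'$, and $\Delta(y)=N_{s'}(y)-N_s(y)$. By independent thinning, $\Delta(y)$ is zero with probability $\eta$ and is otherwise exponential with mean $s'$. It is independent of $N_s(y)$.

For $J=(y,y']$, the difference $W_{s'}(J)-W_s(J)=\Delta(y)-\Delta(y')$ has mean zero. Its expected absolute value is thus twice the expectation of its positive part. It can be positive only on the event $\mathcal E=\{N_{s'}(y')<x\}$, since otherwise $W_{s'}(J)=0$.

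The event $\mathcal E$, and the value of $\Delta(y')$ on it, depend only on the points above $J$. They are therefore independent of $\Delta(y)$. For $t\ge0$ we have $\mathbb E(\Delta(y)-t)^+=(1-\eta)s'e^{-t/s'}$, so
$$\mathbb E|W_s(J)-W_{s'}(J)|=2(1-\eta)s'\;\mathbb E\big[e^{-\Delta(y')/s'}\mathbf 1_{\mathcal E}\big].$$
Given $\Delta(y')$, the event $\mathcal E$ imposes an upper bound on $N_s(y')$. Conditioning on it can only increase the mean of $e^{-N_s(y')/s'}$, which is $1/(1+\eta)$ without the condition. Hence
$$\frac{\mathbb E\big[e^{-\Delta(y')/s'}\mathbf 1_{\mathcal E}\big]}{1+\eta}\le\mathbb E\big[e^{-N_{s'}(y')/s'}\mathbf 1_{\mathcal E}\big]=\frac{1-e^{-2x/s'}}2 .$$
Together, these give the bound $(1-\eta^2)\psi_{s'}(x)$. □

**Lemma 6.**
$$\mathbb E\Big[\sum_jd_j\varphi_1^{I'}(j)\Big]\le\sum_ib_i\sum_{e\in F^*}c_e\psi_{s_{i+1}}(x_e)+c(S^*)\sum_{i:s_i<\tau}b_i\min\{s_{i+1},\tau\}.$$

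*Proof.* Write $\varphi_i=\varphi_i^{I'}$ and $Z_i=W_{s_i}-W_{s_{i+1}}$. We have $\varphi_i\le\varphi_{i+1}$ on $D_{i+1}$, and $W_{s_{i+1}}$ vanishes on all other clients. Telescoping gives
$$\sum_jd_j\varphi_1(j)\le\sum_i\sum_jZ_i(j)\varphi_i(j).$$
For $j\in D^o$, write $\varphi_i(j)$ as $\varphi_i(o)$ plus the increments of $\varphi_i$ along the path from $o$ to $j$ in $F^*$. The increment on an edge $e$ has absolute value at most $b_ic_e$. With $J_e$ denoting the interval of clients below $e$, we get
$$\sum_jZ_i(j)\varphi_i(j)\le b_i\sum_{e\in F^*}c_e|Z_i(J_e)|+\sum_{o\in I^*}Z_i(D^o)\varphi_i(o).$$
By Lemma 5, the first sum on the right gives the first term of the claim.

In the second sum, $\varphi_i(o)=0$ for $o\in I'$. For $o\notin I'$, we have $W_s(D^o)=0$ for all $s\ge\tau$. So the second sum is unchanged if we replace $Z_i$ by
$$Z_i'=W_{\min\{s_i,\tau\}}-W_{\min\{s_{i+1},\tau\}}.$$
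In particular, it is zero if $s_i\ge\tau$. If $s_i<\tau$, expand $\varphi_i(o)$ along $S^*$, starting from $\varphi_i(r)=0$. The second sum is then at most $b_i\sum_{e\in S^*}c_e|Z'_i(J'_e)|$, where $J'_e$ is the interval of clients whose facilities lie below $e$. Lemma 5 gives $\mathbb E|Z'_i(J'_e)|\le\min\{s_{i+1},\tau\}$. □

We collect the charges to an access edge of load $x$, and to a core edge, in two functions of the schedule:
$$\Phi(x)=\sum_{i=1}^m\big(\rho a_i\,p_{s_i}(x)+\kappa b_i\,\psi_{s_{i+1}}(x)\big),\qquad A(\tau)=\sum_{i:s_i<\tau}\big(\rho a_i+\kappa b_i\min\{s_{i+1},\tau\}\big).$$
The function $\Phi$ is admissible.

**Theorem 7.** *The expected sum of the opening cost, the core cost, and the $g$-cost of the solution of Algorithm 1 is at most*
$$(\rho+\lambda)O^*+\big(\rho M+A(\tau)\big)c(S^*)+\sum_{e\in F^*}c_e\Big(\Phi(x_e)+(2\rho+\lambda)M\,p_\tau(x_e)\Big).$$

*Proof.* By (2), Lemmas 1 and 2, and $\varphi_1^I\le\varphi_1^{I_2}$, this sum is at most the expectation of
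$$f_r+M\,c(T_0)+\Big[f'(I_1)+\sum_ia_ic(E_i)\Big]+\Big[f'(I_2)+\sum_jd_j\varphi_1^{I_2}(j)\Big].$$
Bound the first bracket by Lemma 4(iii), and the second by Lemmas 3 and 6. The resulting coefficient of $f'(I')$ is $\rho+\lambda$. Now apply Lemma 4(i), Lemma 4(ii), and (4). □

## 3 Approximating buy-at-bulk ConFL

By Theorem 7, we need a random schedule for which $\mathbb E[\Phi(u_k)]$ is a small multiple of $\sigma_k$ for every $k$. We first achieve this for a weighted sum of these conditions. One may think of the weight $\nu_k$ as the total length of type-$k$ cable in the optimal solution.

The construction takes equally spaced points, with a common shift, from a suitable measure on the loads. This measure resembles the sensitivities used for sampling by Langberg and Schulman [19]. We state it for arbitrary loads $u_n$ and prices $\pi_n$, so that it also applies in Section 4.

**Lemma 8.** *Let $u_1\le\dots\le u_N$, $\nu_1,\dots,\nu_N$, and $\pi_1,\dots,\pi_N$ be positive rationals. In polynomial time one can compute indices $n_1,\dots,n_m$, scales $0=s_1<\dots<s_{m+1}=\infty$, and positive rationals $B_i,R_i$ such that*

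*(i) $\sum_n\nu_np_{s_i}(u_n)\le3.625\,B_i$ and $\sum_n\nu_n\psi_{s_{i+1}}(u_n)\le5.5\,R_i$ for $1\le i\le m$,*

*(ii) $u_{n_{i+1}}R_{i+1}/B_{i+1}\ge9.2\,u_{n_i}R_i/B_i$ for $1\le i<m$,*

*(iii) $\sum_i\pi_{n_i}(B_i+R_i/u_{n_i})\le1.8\sum_n\nu_n\pi_n$.*

*Proof.* Let $H(y)=\sum_n\nu_n\min\{y,u_n\}$. Place intervals of lengths $\nu_nu_n/H(u_n)$ one after another, for $n=1,\dots,N$. They cover an interval $[0,\Theta]$. Since $\nu_nu_n\le H(u_n)\le u_n\sum_{n'}\nu_{n'}$, we have $1\le\Theta\le N$.

For $\theta$ in the $n$-th interval, put $u(\theta)=u_n$, $\pi(\theta)=\pi_n$, and $L(\theta)=H(u_n)/u_n$. The integral of $L$ over the $n$-th interval is $\nu_n$. Define
$$B(\theta)=\int_\theta^\Theta L,\qquad R(\theta)=\int_0^\theta uL .$$
We have $H(y)=\int_0^\Theta\min\{y,u\}L$. Since $u$ is nondecreasing, taking $y=u(\theta)$ gives
$$L(\theta)=B(\theta)+R(\theta)/u(\theta).\tag{5}$$

For a shift $\xi\in(0,\frac59)$, let $\theta_1<\dots<\theta_m$ be the points of $\xi+\frac59\mathbb Z$ in $(0,\Theta)$. Then $1\le m\le2N$. The average of $\sum_i\pi(\theta_i)L(\theta_i)$ over $\xi$ is $\frac95\sum_n\nu_n\pi_n$. This sum is a step function of $\xi$ with at most $N$ breakpoints. Choose $\xi$ as the midpoint of a piece on which it is smallest.

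Let $n_i$ be the index of the interval containing $\theta_i$. Put $\theta_0=0$ and $\theta_{m+1}=\Theta$, and set
$$B_i=B(\theta_i),\qquad R_i=R(\theta_i),\qquad s_i=R_{i-1}/B_i .$$
The scales increase strictly from $s_1=0$ to $s_{m+1}=\infty$. Property (iii) follows from (5) and the choice of $\xi$.

For (ii), equation (5) shows that, except at finitely many points,
$$\frac{d}{d\theta}\ln\frac RB=\Big(B+\frac Ru\Big)\Big(\frac uR+\frac1B\Big)\ge4 .$$
So $R/B$ grows by a factor of at least $e^{20/9}>9.2$ from $\theta_i$ to $\theta_{i+1}$, while $u$ does not decrease.

For (i), fix $1\le i\le m+1$ and consider the gap $(\theta_{i-1},\theta_i)$, whose length is at most $\frac59$. As $H$ is admissible, $\min\{y,u\}L=\min\{y/u,1\}H(u)\le H(y)$. Splitting the integral for $H(y)$ into the parts before, after, and inside the gap gives $H(y)\le R_{i-1}+yB_i+\frac59H(y)$. That is,
$$H(y)\le\tfrac94\,(R_{i-1}+yB_i)\qquad\text{for all }y>0.\tag{6}$$
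For $i=1$ and $y=u_1$, this yields $\sum_n\nu_np_0(u_n)\le\frac94B_1$. For $i=m+1$ and $y=u_N$, it yields $\sum_n\nu_n\psi_\infty(u_n)\le\frac92R_m$.

For $2\le i\le m$ we use the inequalities
$$(1+1/t)(1-e^{-t})\le1.3,\qquad(1+1/t)(1-e^{-2t})\le2\qquad(t>0).\tag{7}$$
The second is equivalent to $\tanh t\le t$. The left side of the first tends to 1 as $t\to0$ and as $t\to\infty$. At a stationary point, $e^t=1+t+t^2$. Since $(e^t-1-t)/t^2$ is increasing and is less than 1 at $t=1.77$, such a point has $t>1.77$. The value there is $1+t/(1+t+t^2)<1.3$. This proves (7).

Inside the gap, (6) gives $L(\theta)\le\frac94B_i(1+1/t)$ with $t=u(\theta)/s_i$. Before the gap we use $p_s(u)\le u/s$ and $\psi_s(u)\le2u$. After the gap we use $p_s\le1$ and $\psi_s\le s$. With (7) and $R_{i-1}=s_iB_i$, we obtain
$$\sum_n\nu_np_{s_i}(u_n)\le\frac{R_{i-1}}{s_i}+B_i+\frac59\cdot\frac94\cdot1.3\,B_i=3.625\,B_i,$$
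$$\sum_n\nu_n\psi_{s_i}(u_n)\le2R_{i-1}+s_iB_i+\frac59\cdot\frac94\cdot2\,s_iB_i=5.5\,R_{i-1}.$$
This proves the remaining cases of (i). □

**Lemma 9.** *For any positive rationals $\nu_1,\dots,\nu_K$, one can compute in polynomial time a schedule with $\sum_k\nu_k\Phi(u_k)\le16.704\sum_k\nu_k\sigma_k$.*

*Proof.* Sort the cable types by capacity, and apply Lemma 8 with $N=K$ and $\pi_k=\sigma_k$. Let $k_i=n_i$. Choose rational packet sizes
$$q_i=\mu_i\sqrt{u_{n_i}R_i/B_i}\qquad\text{with }1.5\le\mu_i\le1.502 .$$
Lemma 8(ii) gives $q_{i+1}\ge3q_i$, so this is a schedule.

By Lemma 8(i), stage $i$ contributes at most $5.03\,a_iB_i+5.75\,b_iR_i$ to $\sum_k\nu_k\Phi(u_k)$. Put $Y_i=R_i/u_{n_i}$ and substitute the definitions of $a_i$, $b_i$, and $q_i$. As $5.03\cdot\frac{33}{64}<2.6$, the contribution is at most
$$\sigma_{k_i}\Big(5.03\,B_i+\frac{5.75}{\mu_i}\sqrt{B_iY_i}\Big)+\delta_{k_i}u_{n_i}\Big(5.75\,Y_i+2.6\,\mu_i\sqrt{B_iY_i}\Big).\tag{8}$$
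Here $\delta_{k_i}u_{n_i}=\sigma_{k_i}$, and $5.75/\mu_i+2.6\mu_i<7.74<2\sqrt{4.25\cdot3.53}$. The two square root terms thus sum to at most $\sigma_{k_i}(4.25\,B_i+3.53\,Y_i)$. So (8) is at most $9.28\,\sigma_{k_i}(B_i+Y_i)$. Lemma 8(iii) completes the proof, since $9.28\cdot1.8=16.704$. □

Next we remove the weights by the standard method for solving zero-sum games.

**Lemma 10.** *Let $u_n,\pi_n$ be as in Lemma 8, and let $\beta\le17$. Suppose that, for all positive rational weights $\nu$, a schedule with $\sum_n\nu_n\Phi(u_n)\le\beta\sum_n\nu_n\pi_n$ can be computed in polynomial time. Then one can compute in polynomial time a list of schedules whose functions $\Phi$ have an average $\bar\Phi$ with $\bar\Phi(u_n)\le(\beta+0.006)\pi_n$ for all $n$.*

*Proof.* We use multiplicative weights [20]. In each round, this method chooses a probability vector $y$ on $\{1,\dots,N\}$ and then receives an arbitrary gain vector in $[0,W]^N$. After $O(W^2\eta^{-2}\log(2N))$ rounds, the average gain of every coordinate exceeds the average $y$-weighted gain by at most $\eta$.

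Let $\varepsilon=10^{-4}$. Given $y$, let $\tilde y_n$ be the least multiple of $\varepsilon/N$ that exceeds $y_n$. Compute a schedule for the weights $\nu_n=\tilde y_n/\pi_n$. It satisfies
$$\sum_n\tilde y_n\,\Phi(u_n)/\pi_n\le\beta(1+\varepsilon)\le\beta+0.002 .$$
As the gain of coordinate $n$, take a rational upper bound on $\Phi(u_n)/\pi_n$ with error at most $0.001$. The $y$-weighted gain is at most $\beta+0.003$. Since $\tilde y_n\ge\varepsilon/N$, all gains are at most $W=18N/\varepsilon$. Run the method with $\eta=0.003$ and list the schedules of all rounds. □

It remains to choose the core scale. A large $\tau$ increases the charge $A(\tau)$ to core edges, and a small $\tau$ increases the charge $p_\tau$ to access edges.

**Lemma 11.** *For every schedule and every rational $\Omega>0$, one can compute a distribution of $\tau$, supported on at most $2m$ finite values, such that $\mathbb E[A(\tau)]\le\Omega/2$ and $\mathbb E[p_\tau(x)]\le\Phi(x)/\Omega$ for all $x\ge0$.*

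*Proof.* Cover $[0,\infty)$ by consecutive blocks of lengths
$$\rho a_1,\ \kappa b_1s_2,\ \rho a_2,\ \kappa b_2s_3,\ \dots,\ \rho a_m,\ \kappa b_ms_{m+1}=\infty .$$
They correspond to the $2m$ terms of $\Phi$. Choose a block with probability $w/\Omega$, where $w$ is the length of its intersection with $[0,\Omega]$. Let $y$ be the left endpoint of the chosen block.

If it is the block $\rho a_i$, set $\tau=s_i$. Then $A(\tau)\le y$ and $w\,p_\tau(x)\le\rho a_ip_{s_i}(x)$.

If it is the block $\kappa b_is_{i+1}$, set $\tau=w/(2\kappa b_i)$, so that $2\tau\le s_{i+1}$. Then $A(\tau)\le y+\kappa b_i\tau=y+w/2$, and
$$w\,p_\tau(x)=\kappa b_i\psi_{2\tau}(x)\le\kappa b_i\psi_{s_{i+1}}(x).$$

In both cases, $A(\tau)$ is at most the midpoint of the block's intersection with $[0,\Omega]$. This midpoint has mean $\Omega/2$. Summing the bounds on $w\,p_\tau(x)$ over all blocks gives the second claim. □

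The complete algorithm is as follows.

**Algorithm 2**

---

1. Using Lemmas 9 and 10, compute a list of schedules with $\bar\Phi(u_k)\le16.71\,\sigma_k$ for all $k$.
2. Choose a schedule from the list uniformly at random.
3. If $M=0$, set $\tau=0$. Otherwise, draw $\tau$ by Lemma 11 with $\Omega=37.2\,M$.
4. Run Algorithm 1.

---

**Theorem 12.** *Algorithm 2 is a randomized 20-approximation algorithm for buy-at-bulk ConFL, for every $M\ge0$. For $M=0$, and hence for $k$-cable facility location and for SSBB, its ratio is 16.71. Both bounds also hold against solutions that may split demands over several paths and facilities.*

*Proof.* Consider an optimal solution, splittable or not. Let $I^*$ be its facilities and $S^*$ its core. Let $O^*$, $T^*=M\,c(S^*)$, and $C^*$ be its opening, core, and cable costs.

The function $\bar\Phi$ is admissible. If an edge has load $x$ and receives $t_k$ cables of type $k$, then $x\le\sum_kt_ku_k$, and so
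$$\bar\Phi(x)\le\sum_kt_k\bar\Phi(u_k)\le16.71\sum_kt_k\sigma_k .$$
The optimal routing therefore has $\bar\Phi$-cost at most $16.71\,C^*$. By Lemma 1, the same holds for some access forest $F^*$ for $I^*$. This forest does not depend on the random choices of the algorithm. We apply Theorem 7 to $I^*$, $S^*$, and $F^*$.

If $M=0$, then $A(\tau)=A(0)=0$. The expected cost is at most $5.887\,O^*+16.71\,C^*$.

If $M>0$, average first over $\tau$, using Lemma 11, and then over the schedule. The expected cost is at most
$$5.887\,O^*+(1.387+18.6)\,T^*+\Big(1+\frac{7.274}{37.2}\Big)16.71\,C^*\ \le\ 20\,(O^*+T^*+C^*).\qquad\square$$

## 4 Approximating modified-buy-at-bulk ConFL

Now let $\sigma_k$ and $\delta_k$ be arbitrary nonnegative rationals. As before, we may assume that no cable is free, that is, $\sigma_k+\delta_k>0$. The access cost of a solution is exactly its $g$-cost. Section 2 used the relation $\delta_k=\sigma_k/u_k$ only to buy capacitated cables, so Theorem 7 remains valid. Only the choice of the schedule and of $\Omega$ changes.

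**Theorem 13.** *There is a randomized 14.3-approximation algorithm for modified-buy-at-bulk ConFL, for every $M\ge0$. For $M=0$, its ratio is 11.1.*

*Proof.* Let $u_n=1.002^{\,n-1}$ for $n=1,\dots,N$, where $N$ is least with $u_N\ge\sum_jd_j$. Then $N$ is polynomial in the input size. Let $\pi_n=g(u_n)$.

Given positive weights $\nu$, apply Lemma 8. Let $k_i$ be a cable type with $\sigma_{k_i}+\delta_{k_i}u_{n_i}=\pi_{n_i}$. Choose the packet sizes as in Lemma 9, but with $1.2\le\mu_i\le1.202$. Again $q_{i+1}\ge3q_i$, and stage $i$ contributes at most (8) to $\sum_n\nu_n\Phi(u_n)$. We have
$$5.75/\mu_i<2\sqrt{1.12\cdot6.15}\qquad\text{and}\qquad2.6\,\mu_i<2\sqrt{0.4\cdot6.15}.$$
Each of the two parentheses in (8) is therefore at most $6.15\,(B_i+Y_i)$, and (8) is at most $6.15\,\pi_{n_i}(B_i+Y_i)$. Lemma 8(iii) gives
$$\sum_n\nu_n\Phi(u_n)\le11.07\sum_n\nu_n\pi_n .$$

Lemma 10 now yields a list of schedules with $\bar\Phi(u_n)\le11.076\,g(u_n)$ for all $n$. Every positive load $x$ in an optimal access forest satisfies $x\le u_n\le1.002\,x$ for some $n$. Hence
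$$\bar\Phi(x)\le11.076\,g(u_n)\le11.076\cdot1.002\,g(x)\le11.1\,g(x).$$

Run Steps 2–4 of Algorithm 2 with this list and with $\Omega=25.8\,M$. Let $O^*$, $T^*$, and $C^*$ be the opening, core, and access costs of an optimal solution. For $M=0$, Theorem 7 bounds the expected cost by $5.887\,O^*+11.1\,C^*$. For $M>0$, Theorem 7 and Lemma 11 bound it by
$$5.887\,O^*+(1.387+12.9)\,T^*+\Big(1+\frac{7.274}{25.8}\Big)11.1\,C^*\ \le\ 14.3\,(O^*+T^*+C^*).\qquad\square$$
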